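\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\nF}[1]{\left\|#1\right\|_{\bar F}}
\newcommand{\nop}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\CF}{C_{\bar F}}
\newcommand{\Cop}{C_{\mathrm{op}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{Optimal certification of the local part of an arbitrary Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

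\begin{document}
\maketitle

\begin{abstract}
Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e proved that $\widetilde O(1/\eps)$ forward evolution time suffices to certify a Hamiltonian that is promised to be $2$-local. This was later extended to $k$-local Hamiltonians, but checking the promise takes time $\Omega(1/\eps^2)$. We remove the promise and certify the $k$-local part of an arbitrary bounded Hamiltonian, for any constant $k$.

\textbf{Optimal evolution time.} Total evolution time $\Theta(\log^{k/2}(1/\eps)/\eps)$ is necessary and sufficient to accept every Hamiltonian that is $\eps$-close to the target in normalized Frobenius norm, and to reject every Hamiltonian whose $k$-local part is $2\eps$-far from that of the target. For Ising couplings this is $\Theta(\log(1/\eps)/\eps)$.

\textbf{Arbitrary non-local terms.} Time $O(\log^{k}(1/\eps)/\eps)$ suffices when the non-local terms are unrestricted under both hypotheses. We also determine the query complexity of both tasks up to logarithmic factors.

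The upper bounds do not depend on the number of qubits, and the ratio $2$ may be replaced by any constant larger than $1$.
\end{abstract}

\section{Introduction}

Hamiltonian certification asks whether a device, observed through its dynamics, implements a prescribed Hamiltonian $H_0$. Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCE25} showed that the Heisenberg limit can essentially be reached with forward evolution alone. If $H_0$ and the unknown Hamiltonian $H$ are both $2$-local, then total evolution time $\widetilde O(1/\eps)$ distinguishes $\nF{H-H_0}\le\eps$ from $\nF{H-H_0}\ge12\eps$. Lee and Shin \cite{LS25} obtained an intolerant test with time $2^{O(k)}/\eps$ for $k$-local Hamiltonians, and the two groups together gave a tolerant one \cite{BCE26}. Shin and Tong \cite{ST26} reached time $\widetilde O(1/\eps)$ with a nearly optimal step size.

All these theorems assume that the \emph{unknown} Hamiltonian is exactly local. This is an assumption about the very device under test, and it is expensive to check. Escudero Guti\'errez, Lee and Zur \cite{ELZ26} and Allen, Caro, Chen, Gur and Lowe \cite{ACC26} proved that testing locality from forward evolution takes time $\Omega(1/\eps^2)$. They proved the same bound for certifying the whole of an unstructured Hamiltonian.

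We show that the couplings of weight at most $k$ can nevertheless be certified in time $\widetilde O(1/\eps)$, whatever other interactions are present. We also find the price of dropping the promise: it is a factor $\Theta(\log^{k/2}(1/\eps))$.

\subsection{Results and Technical Overview}

Write $\Delta=H-H_0=\sum_P\Delta_PP$ in the Pauli basis. Let $\Delta_{\le k}$ collect the terms of weight at most $k$, so that $\Delta_{\le k}$ is the difference between the best $k$-local approximations of $H$ and $H_0$. In this overview $k$ is a constant, $H_0$ is known, and the only assumption is $\nF{H},\nF{H_0}\le1$.

\subsubsection{Certification without a locality promise}

Our main result is the following (see Theorems~\ref{thm:main} and~\ref{thm:lower} for the full statements).

\begin{result}\label{res:main}
Total evolution time $O(\log^{k/2}(1/\eps)/\eps)$ suffices to decide, with high probability, whether $\nF{\Delta}\le\eps$ or $\nF{\Delta_{\le k}}\ge2\eps$. On $n\ge\log_2(1/\eps)$ qubits this is optimal up to a constant factor, even if $H_0=0$ and $\nop{H}\le1$.
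\end{result}

One may also want to accept a device whose local couplings are right although its non-local terms are far larger than $\eps$. This costs only further logarithms (see Theorem~\ref{thm:twosided}).

\begin{result}\label{res:twosided}
Total evolution time $O(\log^{k}(1/\eps)/\eps)$ and $O(1)$ experiments suffice to decide, with high probability, whether $\nF{\Delta_{\le k}}\le\eps$ or $\nF{\Delta_{\le k}}\ge2\eps$.
\end{result}

Neither algorithm uses ancilla qubits. On $2$-local inputs, each result gives the $\widetilde O(1/\eps)$ bound of \cite{BCE25}. To our knowledge, two bounds were previously available for the task of Result~\ref{res:main}. Certifying all of $H$ takes time $O(1/\eps^2)$ when $\nop{H}\le 1$ \cite{ST25} (see also \cite{KK26}). Estimating the $O(n^k)$ relevant coefficients one at a time with \cite[Theorem~6]{ST26} takes time $\widetilde O(n^{3k/2}/\eps)$. The $O(1/\eps)$ algorithm of \cite{GJW25} requires inverse evolution.

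The proofs begin by turning $\Delta$ into a function $f$ on the Boolean cube, whose values are energy differences between product states in a random Pauli basis. Terms of weight $j$ contribute to the Fourier level $f^{=j}$. This step is not new. Reshaping a Hamiltonian by random Pauli pulses is due to \cite{HTFS23}, building on \cite{Cam19}. Random bases and such energy differences were used for learning in \cite{MFPT24} and for certification in \cite{LS25,ST26}.

We observe that biased pulses apply the noise operator $T_r=\sum_jr^j(\cdot)^{=j}$ to $f$, and that one more pulse changes its sign. Hence any signed combination $\sum_r\mu(r)T_rf$ is available, with a slowdown $\sum_r|\mu(r)|$. Put $d\approx\log(1/\eps)$. Polynomial interpolation gives a combination that keeps the levels up to $k$, removes the levels from $k+1$ to $O(d)$, and damps the rest below $\eps$. Its slowdown is $O(d^k)$, and Result~\ref{res:twosided} follows. Approximating a low-degree projection in this way is the idea behind Pisier's inequality \cite[Chapter~2]{Pis89}.

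For Result~\ref{res:main} we use only noise rates $|r|\le\rho\approx d^{-1/2}$, and we interpolate at constant degree. The slowdown is then $O(\rho^{-k})=O(d^{k/2})$. This works provided that
\begin{equation}\label{eq:introtail}
\norm{T_\rho f^{>k}}_2=O(\rho^k\eps).
\end{equation}
The difficulty is to reject when \eqref{eq:introtail} fails. An $L_2$ norm can be dominated by rare large values, which forward evolution detects too slowly. We therefore test truncated $L_1$ norms, at each of the noise rates $2\rho,4\rho,\dots,1$. The thresholds grow geometrically, so the costs of the tests form a convergent series. Lemma~\ref{lem:cascade} shows that these weak tests together imply \eqref{eq:introtail}. Its proof is a multiscale version of the hypercontractive proof of the level-$k$ inequalities \cite[Section~9.5]{OD14}.

\subsubsection{Lower bounds and the number of queries}

The hard instance is $\xi\ket a\bra a$ on $m\approx\log(1/\eps)$ qubits, with both $a$ and $\xi$ unknown. Its $k$-local part has norm about $\xi2^{-m}m^{k/2}$, but detecting it takes time $\Omega(2^m/\xi)$ and $\Omega(2^m)$ queries. This gives the lower bound in Result~\ref{res:main}, and also the one in the next result (see Corollary~\ref{cor:steps} and Theorem~\ref{thm:lower}).

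\begin{result}\label{res:queries}
Suppose that both Hamiltonians have normalized Frobenius norm at most $\CF$ and operator norm at most $\Cop$. For sufficiently many qubits, both tasks above have query complexity
$\widetilde\Theta(\min\{\Cop/\eps,(\CF/\eps)^2\})$, and this is attained with total evolution time $\widetilde O(1/\eps)$.
\end{result}

The $\widetilde O(\Cop/\eps)$ upper bound combines our filter with the energy-gap estimator of \cite{ST26}. The principle that random phases or energies defeat amplitude amplification without inverses is due to \cite{TW25,ELZ26,ACC26}. We prove the version that we need directly, by continuing $\xi$ to imaginary values, as is done in spectral averaging \cite{SW86}.

\subsection{Discussion and Outlook}

Removing the locality promise from \cite{BCE25} turns out to cost a power of $\log(1/\eps)$, and we have determined that power. Three questions remain open.

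\begin{enumerate}
\item For the more tolerant task of Result~\ref{res:twosided}, we only place the exponent of the logarithm between $k/2$ and $k$. What is its value?
\item The algorithm for Result~\ref{res:main} makes polynomially many very short experiments, with a large exponent that we have not optimized. Can one algorithm attain both the exact optimal time and the query count of Result~\ref{res:queries}?
\item For which other spaces of operators can the projection of an arbitrary Hamiltonian be certified in time $\widetilde O(1/\eps)$?
\end{enumerate}

\section{Preliminaries}

An operator on $n$ qubits has a Pauli expansion $A=\sum_Pa_PP$. The set of qubits on which $P$ is not the identity is $\supp P$, and its size is the weight $|P|$. We put $A_{\le k}=\sum_{|P|\le k}a_PP$ and $A_{>k}=A-A_{\le k}$. The normalized Frobenius norm satisfies $\nF{A}^2=\Tr[A^\dagger A]/2^n=\sum_P|a_P|^2$. The symbols $\widetilde O$ and $\widetilde\Theta$ suppress polylogarithmic factors.

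\subsection{Hamiltonians and the access model}

An algorithm may apply $U_H(t)=e^{-itH}$ for any $t\ge0$, interleaved with operations that do not depend on $H$. Each application is a \emph{query}, and the sum of the durations is the \emph{total evolution time}. An \emph{experiment} runs from a state preparation to a measurement. All costs are worst-case.

In Sections~\ref{sec:filter} and~\ref{sec:optimal}, $H$ and $H_0$ are arbitrary traceless Hamiltonians with $\nF{H},\nF{H_0}\le\CF$. The target $H_0$ is known, and $\Delta=H-H_0$. We take an integer $k\ge1$, an accuracy $0<\eps\le\CF$ and a failure probability $0<\delta\le1/3$. We fix $\gamma\in(0,1]$, and constants in $O(\cdot)$ may depend on $\gamma$. Finally, we set
\[
d=k+\lceil\ln(2\CF/\eps)\rceil,\qquad\text{so that}\qquad\nF{\Delta}\le e^d\eps .
\]

\subsection{Noise operators and hypercontractivity}

Norms of functions $f:\{\pm1\}^n\to\mathbb R$ refer to the uniform measure. With $z^J=\prod_{i\in J}z_i$ and $f=\sum_J\hat f(J)z^J$, let $f^{=j}$ and $f^{>k}$ be the parts with $|J|=j$ and $|J|>k$. For $r\in[-1,1]$, let $T_rf=\sum_jr^jf^{=j}$.

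\begin{theorem}[{Bonami \cite{Bon70}; see \cite[Chapters~9--10]{OD14}}]\label{thm:hyper}
If $1<p\le p'<\infty$ and $0\le r\le\sqrt{(p-1)/(p'-1)}$, then $\norm{T_rf}_{p'}\le\norm{f}_p$.
\end{theorem}

A \emph{filter} is a nonzero, finitely supported function $\mu:[-1,1]\to\mathbb R$. Its \emph{weight} is $\sum_r|\mu(r)|$ and its \emph{moments} are $\mu_j=\sum_r\mu(r)r^j$. It acts by
\[
T_\mu f=\sum_r\mu(r)T_rf=\sum_j\mu_jf^{=j}.
\]

\subsection{Useful tools}

We use two classical inequalities, which can be found in \cite{Nat64}. Bernstein's inequality states that a real trigonometric polynomial of degree at most $D$ that is bounded by $M$ has derivative bounded by $DM$. V.~A.~Markov's coefficient inequality implies that a real polynomial $\sum_{j\le D}p_jx^j$ that is bounded by $M$ on $[-1,1]$ satisfies $|p_j|\le MD^j/j!$.

Our evolution times are randomized, which leads to the even function
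$\kappa(y)=\int_1^2\sin^2(uy)\,du$.

\begin{lemma}\label{lem:kappa}
(i) $\kappa(y)\le\frac73y^2$. (ii) If $|y|\ge\pi/4$, then $\kappa(y)\ge\frac1{25}$. (iii) If $|y'|\ge|y|$, then $\kappa(y')\ge\frac73(y^2-16y^4)$.
\end{lemma}

\begin{proof}
Part (i) follows from $\sin^2x\le x^2$. For (ii), note that $\kappa(y)=\frac12-\cos(3y)\frac{\sin y}{2y}$, and that $|\sin y|/|y|<0.91$ for $|y|\ge\pi/4$. For (iii), suppose first that $|y'|\le\pi/4$. The function $\kappa$ increases on $[0,\pi/4]$ and $\sin^2x\ge x^2-x^4/3$, so $\kappa(y')\ge\kappa(y)\ge\frac73y^2-\frac{31}{15}y^4$. Otherwise use (ii), together with $\frac73(y^2-16y^4)\le\frac7{192}<\frac1{25}$.
\end{proof}

The following subroutine is needed only in Corollary~\ref{cor:steps}.

\begin{theorem}[{\cite[Theorems~1 and~7]{ST26}}]\label{thm:gap}
Let $A$ be a Hamiltonian with $\nop{A}\le\Lambda$, and let $\ket x,\ket y$ be known orthogonal states. Using known unitaries and forward evolution under $A$, one can estimate $\bra xA\ket x-\bra yA\ket y$ to additive error $\zeta$ in total evolution time $\widetilde O(1/\zeta)$. Every query lasts an integer multiple of a step $\widetilde\Theta(1/\Lambda)$. The suppressed factors include the dependence on the failure probability.
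\end{theorem}

\section{Certifying the local part of a Hamiltonian}\label{sec:filter}

In this section we prove Result~\ref{res:twosided}. We first show how to apply a filter physically. We then analyze a certification algorithm under an assumption on the high Fourier levels (Lemma~\ref{lem:tame}), which both of our upper bounds will use.

\subsection{Filtered experiments}

A \emph{frame} is a pair $\omega=(b,S)$ with $b\in\{X,Y,Z\}^n$ and $S\subseteq[n]$. For $z\in\{\pm1\}^n$, let $\ket z$ be the product state in which $b_i$ has eigenvalue $z_i$ on qubit $i$. Let $z^S$ be $z$ with the coordinates in $S$ negated. Let $P_J$ be the Pauli string that equals $b_i$ for $i\in J$ and the identity elsewhere. For a Hamiltonian $A$, define
\begin{equation}\label{eq:f}
f_A(z)=\frac{\bra zA\ket z-\bra{z^S}A\ket{z^S}}2=\sum_{J:\ |J\cap S|\text{ odd}}a_{P_J}z^J .
\end{equation}
We abbreviate $f=f_\Delta$ and leave the frame implicit. By Parseval's identity, every frame satisfies
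\begin{equation}\label{eq:parseval}
\norm{f^{>k}}_2\le\nF{\Delta_{>k}}\le e^d\eps .
\end{equation}
Algorithm~\ref{alg:exp} is written after a single-qubit Clifford change of basis that turns each $b_i$ into $Z$. We put $X_S=\prod_{i\in S}X_i$.

\begin{algorithm}[H]
\caption{Filtered experiment}\label{alg:exp}
\begin{algorithmic}[1]
\Require A frame $(b,S)$, a filter $\mu$ of weight $w$, and $t,\zeta>0$.
\State If $S=\emptyset$, return $0$. Otherwise set $L=\lceil(2w\CF/\zeta)^2\rceil$.
\State Draw $z$ uniformly and prepare $\ket{\psi_z}=(\ket z+\ket{z^S})/\sqrt2$.
\For{$L$ independent steps}
\State Draw $r$ with probability $|\mu(r)|/w$.
\State Draw independent bits $x_i$ with $\E(-1)^{x_i}=r$, and independent uniform bits $y_i$.
\State Let $Q=\bigotimes_iX^{x_i}Z^{y_i}$. If $\mu(r)<0$, replace $Q$ by $X_SQ$.
\State Apply $Q^\dagger U_H(wt/L)Q$.
\EndFor
\State Compute $\theta=t\,T_\mu f_{H_0}(z)$ and measure the projector onto $(e^{-i\theta}\ket z+e^{i\theta}\ket{z^S})/\sqrt2$.
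\State Return $0$ if the projection succeeds, and $1$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exp}
Algorithm~\ref{alg:exp} uses no ancilla qubits, at most $L$ queries, and evolution time at most $wt$. The probability $q$ that it returns $1$ satisfies
\[
\Big|\sqrt q-\norm{\sin(t\,T_\mu f)}_2\Big|\le t\zeta .
\]
\end{lemma}

\begin{proof}
The costs are immediate. If $S=\emptyset$ then $f=0$, so assume $S\ne\emptyset$.

Let $K=\E[Q^\dagger HQ]$. Averaging over $y$ removes all non-diagonal Pauli strings. Given $r$, averaging over $x$ multiplies the coefficient of $P_J$ by $r^{|J|}(\operatorname{sgn}\mu(r))^{|J\cap S|}$. When $|J\cap S|$ is odd, the mean of this factor is $\mu_{|J|}/w$. Thus $K$ is diagonal and
\begin{equation}\label{eq:K}
f_K=T_\mu f_H/w .
\end{equation}
Up to a global phase, $U=e^{-iwtK}$ maps $\ket{\psi_z}$ to $(e^{-i\theta'}\ket z+e^{i\theta'}\ket{z^S})/\sqrt2$, where $\theta'=t\,T_\mu f_H(z)$. If the loop applied $U$, the output would therefore be $1$ with probability $\sin^2(\theta'-\theta)=\sin^2(t\,T_\mu f(z))$.

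Let $W$ be the random unitary that the loop actually applies. With $\tau=wt/L$ and $V=\E[e^{-i\tau Q^\dagger HQ}]$, independence gives $\E W=V^L$. Write $\norm{A}_{\bar1}=\Tr|A|/2^n$. The operators $V$ and $e^{-i\tau K}$ agree to first order in $\tau$. Since $|e^{-ix}-1+ix|\le x^2/2$ for real $x$, and $\nF{K}\le\nF{H}$, we get $\norm{V-e^{-i\tau K}}_{\bar1}\le\tau^2\CF^2$. Both operators are contractions, so telescoping gives $\norm{V^L-U}_{\bar1}\le L\tau^2\CF^2$. Hence
\[
\E\nF{W-U}^2=2\operatorname{Re}\frac{\Tr[U^\dagger(U-V^L)]}{2^n}\le\frac{2(wt\CF)^2}{L}.
\]
The unitary $W$ is independent of $z$, and $\E_z\ket{\psi_z}\bra{\psi_z}=(I+X_S)/2^n\preceq2I/2^n$. It follows that
\[
\E\norm{(W-U)\ket{\psi_z}}^2\le4(wt\CF)^2/L\le(t\zeta)^2 .
\]
Finally, $q=\E\norm{E_zW\ket{\psi_z}}^2$, where $E_z$ is the projector for the output $1$. The triangle inequality in $L_2$ finishes the proof.
\end{proof}

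By the same triangle inequality, the bound of Lemma~\ref{lem:exp} survives averaging over a random $t$, with the largest value of $t$ on the right-hand side.

\subsection{Isolating the low levels}

The function that we would like to feed into the experiment is
\[
\Phi_\omega(z)=\sqrt2\sum_{j=1}^k3^{j/2}f^{=j}(z).
\]
Define
\[
t_0=\frac{\sqrt\gamma}{16\cdot3^k\eps},\qquad q_0=\frac73t_0^2\eps^2,\qquad q_*(\omega)=\E_z\,\kappa(t_0\Phi_\omega(z)).
\]

\begin{lemma}\label{lem:ideal}
Let the frame $\omega$ be uniformly random. If $\nF{\Delta_{\le k}}\le\eps$, then $\E q_*\le q_0$. If $\nF{\Delta_{\le k}}\ge(1+\gamma)\eps$, then $\E q_*\ge(1+\gamma)q_0$.
\end{lemma}

\begin{proof}
Put $\sigma=\nF{\Delta_{\le k}}$, and let $v_{i,c}=\sqrt3\,z_i\mathbf 1[b_i=c]$ for $c\in\{X,Y,Z\}$. By \eqref{eq:f},
\[
\Phi=\sqrt2\sum_{\substack{|P|\le k\\|S\cap\supp P|\text{ odd}}}\Delta_P\prod_{i\in\supp P}v_{i,P_i}.
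\]
These monomials are orthonormal, and a nonempty set meets $S$ in an odd number of points with probability $1/2$. Hence $\E[\Phi^2\mid S]\le2\sigma^2$ and $\E\Phi^2=\sigma^2$.

Any linear combination $F$ of such monomials of degree at most $k$ satisfies $\E F^4\le9^k(\E F^2)^2$. This follows from the usual induction on $n$ for the Bonami Lemma. Write $F=G+\sum_cv_{n,c}G_c$, where $G$ and $G_c$ do not involve qubit $n$ and $G_c$ has degree at most $k-1$. Set $\alpha=\E G^2$ and $\beta=\sum_c\E G_c^2$. By Cauchy--Schwarz and the induction hypothesis,
\[
\E F^4=\E G^4+6\sum_c\E[G^2G_c^2]+3\sum_c\E G_c^4\le9^k\Big(\alpha^2+2\alpha\beta+\frac{\beta^2}3\Big)\le9^k(\E F^2)^2 .
\]
Applying this for each $S$ gives $\E\Phi^4\le2\cdot9^k\sigma^4$.

The first claim now follows from Lemma~\ref{lem:kappa}(i). For the second, use Lemma~\ref{lem:kappa}(iii) with $y'=t_0\Phi$ and $y=y'(1+\gamma)\eps/\sigma$:
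\[
\E q_*\ge q_0(1+\gamma)^2\big(1-32\cdot9^kt_0^2\eps^2(1+\gamma)^2\big)\ge q_0(1+\gamma)^2(1-\gamma/2)\ge(1+\gamma)q_0.\qedhere
\]
\end{proof}

Let $\rho\in(0,1]$ and let $s\ge k$ be an integer. We call a frame \emph{$(\rho,s)$-tame} if
\begin{equation}\label{eq:tame}
\norm{T_\rho f^{>k}}_2\le e^{370s}\rho^k\eps .
\end{equation}
The constant $370$ is chosen to match Section~\ref{sec:optimal}. On tame frames, a filter of small weight approximates $\Phi$.

\begin{lemma}\label{lem:filter}
There is a filter $\mu$ of weight at most $2^{O(k)}(s/(k\rho))^k$, depending only on $k,s,\rho,\gamma$, such that $\norm{T_\mu f-\Phi_\omega}_2\le\gamma\eps/100$ for every $(\rho,s)$-tame frame $\omega$. It can be found by a linear program with $O(s)$ variables and constraints.
\end{lemma}

\begin{proof}
Let $D\ge k$ be an integer, and let $r_l=\frac\rho2\cos\frac{\pi l}{4D}$ for $0\le l\le4D$. Take a real polynomial $p(r)=\sum_{j\le D}p_jr^j$, and let $M$ be the maximum of $|p|$ on $[-\rho/2,\rho/2]$. Bernstein's inequality for $p(\frac\rho2\cos\vartheta)$ gives $M\le\max_l|p(r_l)|+\pi M/8$, so $M\le2\max_l|p(r_l)|$. Markov's inequality gives $|p_j|\le M(2D/\rho)^j/j!$. Since $\sum_{j\le k}x^j/j!\le(ex/k)^k$ for $x\ge k$, we obtain
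\[
\Big|\sqrt2\sum_{j=1}^k3^{j/2}p_j\Big|\le3\Big(\frac{10D}{k\rho}\Big)^k\max_l|p(r_l)| .
\]
By the Hahn--Banach theorem in $\ell_\infty^{4D+1}$, the functional on the left has the form $\sum_l\mu(r_l)p(r_l)$ for a filter $\mu$ of weight $w\le3(10D/(k\rho))^k$. Its moments are $\mu_j=\sqrt2\cdot3^{j/2}$ for $1\le j\le k$ and $\mu_j=0$ for $k<j\le D$. Minimizing the weight under these constraints is a linear program.

For $j>D$ we have $|\mu_j|\le w2^{-D}\rho^j$. On a tame frame, therefore,
\[
\norm{T_\mu f-\Phi_\omega}_2\le w2^{-D}\norm{T_\rho f^{>k}}_2\le3\Big(\frac{10D}k\Big)^k2^{-D}e^{370s}\eps\le3\cdot40^k\Big(\frac{e^{1/4}}2\Big)^De^{370s}\eps,
\]
where we used $(D/(4k))^k\le e^{D/4}$. As $k\le s$ and $e^{1/4}<2$, some $D=O(s)$ makes this at most $\gamma\eps/100$.
\end{proof}

\subsection{The certification algorithm}

\begin{algorithm}[H]
\caption{Certification of the local part}\label{alg:cert}
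\begin{algorithmic}[1]
\Require Parameters $\rho\in(0,1]$ and $s\ge k$.
\State Compute the filter $\mu$ of Lemma~\ref{lem:filter}.
\For{$N=O(9^k\log(1/\delta))$ independent rounds}
\State Draw a frame $\omega$ and a number $u\in[1,2]$ uniformly.
\State Run Algorithm~\ref{alg:exp} with $\omega$, $\mu$, $t=ut_0$ and $\zeta=\gamma\eps/100$, and record its output.
\EndFor
\State Return ``FAR'' if the fraction of ones exceeds $(1+\gamma/2)q_0$, and ``CLOSE'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tame}
Algorithm~\ref{alg:cert} uses total evolution time at most $2^{O(k)}(s/(k\rho))^k\log(1/\delta)/\eps$. If every frame is $(\rho,s)$-tame, it distinguishes $\nF{\Delta_{\le k}}\le\eps$ from $\nF{\Delta_{\le k}}\ge(1+\gamma)\eps$ with probability at least $1-\delta$. This remains true if the probability of recording $1$ changes by up to $\gamma q_0/5$ in each round.
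\end{lemma}

\begin{proof}
\textbf{Correctness analysis.} Let $q(\omega)$ be the probability that Algorithm~\ref{alg:exp} returns $1$ in a round with frame $\omega$. The sine is $1$-Lipschitz, so Lemmas~\ref{lem:exp} and~\ref{lem:filter} show that every tame frame satisfies
\begin{equation}\label{eq:amplitude}
\Big|\sqrt{q(\omega)}-\sqrt{q_*(\omega)}\Big|\le2t_0\Big(\frac{\gamma\eps}{100}+\frac{\gamma\eps}{100}\Big)\le\frac{\gamma\sqrt{q_0}}{38}.
\end{equation}
If this holds for all frames, the triangle inequality gives $|\sqrt{\E q}-\sqrt{\E q_*}|\le\gamma\sqrt{q_0}/38$. Together with Lemma~\ref{lem:ideal}, this yields
\begin{equation}\label{eq:gap}
\begin{aligned}
\nF{\Delta_{\le k}}\le\eps&\implies\E q\le(1+\gamma/10)q_0,\\
\nF{\Delta_{\le k}}\ge(1+\gamma)\eps&\implies\E q\ge(1+9\gamma/10)q_0 .
\end{aligned}
\end{equation}
After a change of $\gamma q_0/5$, both values are still at least $\gamma q_0/5$ away from the threshold. By the multiplicative Chernoff bound, $O(\log(1/\delta)/(\gamma^2q_0))=O(9^k\log(1/\delta))$ rounds suffice.

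\textbf{Complexity analysis.} A round takes time at most $2t_0w$, where $w$ is the weight in Lemma~\ref{lem:filter}.
\end{proof}

\begin{theorem}\label{thm:twosided}
For arbitrary $H$ and $H_0$, Algorithm~\ref{alg:cert} with $\rho=1$ and $s=d$ distinguishes $\nF{\Delta_{\le k}}\le\eps$ from $\nF{\Delta_{\le k}}\ge(1+\gamma)\eps$ with probability at least $1-\delta$. Its total evolution time is at most
\[
2^{O(k)}\Big(\frac dk\Big)^k\frac{\log(1/\delta)}\eps .
\]
It uses no ancilla qubits, $O(9^k\log(1/\delta))$ experiments, and at most $2^{O(k)}(d/k)^{2k}(\CF/\eps)^2\log(1/\delta)$ queries. It tolerates state-preparation and measurement errors of size $\Omega(9^{-k})$ per experiment.
\end{theorem}

\begin{proof}
By \eqref{eq:parseval}, every frame is $(1,d)$-tame, so Lemma~\ref{lem:tame} applies. The number of queries is at most $NL$, and $\gamma q_0/5=\Omega(9^{-k})$.
\end{proof}

\begin{remark}
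If $\Delta$ is promised to be $k$-local, then every frame is $(1,k)$-tame. Lemma~\ref{lem:tame} then recovers the evolution time $2^{O(k)}/\eps$ of \cite{LS25,BCE26}.
\end{remark}

\begin{corollary}\label{cor:steps}
Let $k$ be constant, and suppose that $\nop{H},\nop{H_0}\le\Cop$. With ancilla qubits, the task of Theorem~\ref{thm:twosided} can be solved with total evolution time $\widetilde O(1/\eps)$ and step size $\widetilde\Theta(1/\Cop)$, and hence with $\widetilde O(\Cop/\eps)$ queries.
\end{corollary}

\begin{proof}
We may assume $\CF\le\Cop$, so $w$ is polylogarithmic in $\Cop/\eps$. We replace Algorithm~\ref{alg:exp} as follows. After drawing $z$, consider the known states $\tau_+=\E[Q\ket z\bra zQ^\dagger]$ and $\tau_-=\E[Q\ket{z^S}\bra{z^S}Q^\dagger]$. By \eqref{eq:K},
\[
\Tr[H(\tau_+-\tau_-)]=2T_\mu f_H(z)/w .
\]
Purify both states and make them orthogonal with a flag qubit. Apply Theorem~\ref{thm:gap} to $H\otimes I$ with accuracy $2\zeta/w$ and failure probability $\gamma q_0/5$. Subtracting the known contribution of $H_0$ gives an estimate $y$ of $T_\mu f(z)$ within $\zeta$. Return $1$ with probability $\sin^2(ty)$. Apart from failures of the estimator, this bit satisfies the bound of Lemma~\ref{lem:exp}. The failures are covered by the last sentence of Lemma~\ref{lem:tame}.
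\end{proof}

\section{Reaching the optimal evolution time}\label{sec:optimal}

We now run Algorithm~\ref{alg:cert} with smaller $s$ and $\rho$, and add a test that rejects frames which are not tame. The test rests on the following inequality.

\begin{lemma}\label{lem:cascade}
Let $s\ge1$ and $R_i=\exp(736\cdot4^is)$. Let $g_0,\dots,g_m$ be real functions on $\{\pm1\}^n$ with $g_{i-1}=T_{1/2}g_i$. Suppose that
\[
\norm{g_m}_2\le\exp(2\cdot4^ms)\qquad\text{and}\qquad\E\min\{|g_i|,R_i\}\le e^{19is}\quad\text{for }1\le i\le m .
\]
Then $\norm{g_0}_2\le e^{368s}$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial, so let $m\ge1$. Put $a_i=2^{-i-1}$ and $p_i=1/(1-a_i)$. Define
\[
M_m=24,\qquad M_{i-1}=\frac{M_i}{1-a_{i-1}}+20\,i\,2^{2-i}.
\]
Since $\prod_{i\ge0}(1-a_i)>1/4$ and $\sum_{i\ge1}i2^{2-i}=8$, every $M_i$ is at most $4(24+160)=736$. We prove by downward induction that
\begin{align}
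\norm{g_i}_1&\le e^{20is}&&(1\le i\le m),\label{eq:indA}\\
\norm{g_i}_{p_i}&\le\exp(M_ia_i4^is)&&(0\le i\le m).\label{eq:indB}
\end{align}
As $p_0=2$ and $a_0=1/2$, the case $i=0$ of \eqref{eq:indB} proves the lemma.

For $i=m$, we have $\E[|g_m|\mathbf 1_{|g_m|>R_m}]\le\norm{g_m}_2^2/R_m\le1$. Hence $\norm{g_m}_1\le e^{19ms}+1$, which gives \eqref{eq:indA}. H\"older's inequality then gives
\[
\norm{g_m}_{p_m}\le\norm{g_m}_1^{1-2a_m}\norm{g_m}_2^{2a_m}\le\exp(20ms+4a_m4^ms).
\]
This implies \eqref{eq:indB}, because $m\le2^{m-1}=a_m4^m$.

Now assume both bounds for some $i\ge1$. Let $p=1+(p_{i-1}-1)/4$ and $a=1-1/p$. Then
\[
a\le p-1=\frac{a_{i-1}}{4(1-a_{i-1})}\le a_i .
\]
By Theorem~\ref{thm:hyper} and H\"older's inequality,
\[
\norm{g_{i-1}}_{p_{i-1}}\le\norm{g_i}_p\le\norm{g_i}_1^{1-a/a_i}\norm{g_i}_{p_i}^{a/a_i}\le\exp(20is+aM_i4^is)\le\exp(M_{i-1}a_{i-1}4^{i-1}s).
\]
The last step uses $a_{i-1}4^{i-1}=2^{i-2}$. This is \eqref{eq:indB} for $j=i-1$. If $j\ge1$, it follows that
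\[
\E[|g_j|\mathbf 1_{|g_j|>R_j}]\le\norm{g_j}_{p_j}^{p_j}R_j^{1-p_j}=\big(\norm{g_j}_{p_j}R_j^{-a_j}\big)^{p_j}\le1 .
\]
Thus $\norm{g_j}_1\le e^{19js}+1$, which gives \eqref{eq:indA} for $j$.
\end{proof}

Fix an integer $s$ with $k\le s\le d$. Let $m\ge0$ be the least integer with $4^ms\ge d$, and set $\rho=2^{-m}$. Then $4^ms\le4d$, so
\begin{equation}\label{eq:rho}
1/\rho\le2\sqrt{d/s}.
\end{equation}

To remove the low levels we use the filter
\[
\nu\Big(\frac l{k+1}\Big)=(-1)^{k+1-l}\binom{k+1}l,\qquad0\le l\le k+1,
\]
which has weight $2^{k+1}$. By inclusion--exclusion, $\nu_j$ is the probability that $j$ balls thrown uniformly into $k+1$ bins leave no bin empty. Hence $\nu_j=0$ for $j\le k$, while
\begin{equation}\label{eq:nu}
1\ge\nu_j\ge\frac{(k+1)!}{(k+1)^{k+1}}\ge e^{-2s}\qquad\text{for }j>k .
\end{equation}
For a given frame and $0\le i\le m$, define
\[
g_i=\frac{T_{2^i\rho}T_\nu f}{\rho^k\eps}.
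\]
Rescaling the support and the values of $\nu$ gives a filter $\nu^{(i)}$ of weight $2^{k+1}/(\rho^k\eps)$ with $g_i=T_{\nu^{(i)}}f$. Finally, put
\[
\sigma_i=e^{2is},\qquad\Lambda_i=\{2^l\sigma_i:\ l=0,1,2,\dots\}\cap[0,R_i),\qquad\ell_i=1100\cdot4^is .
\]
Note that $|\Lambda_i|\le\log_2R_i\le\ell_i$.

\begin{algorithm}[H]
\caption{Screening a frame}\label{alg:screen}
\begin{algorithmic}[1]
\Require A frame $\omega$ and $\delta'\in(0,1/2]$. The number $c$ is a large universal constant.
\For{$i=1,\dots,m$ and $\lambda\in\Lambda_i$}
\For{$\lceil c(\lambda/\sigma_i)\ln(2^i\ell_i/\delta')\rceil$ independent repetitions}
\State Draw $u\in[1,2]$ uniformly. Run Algorithm~\ref{alg:exp} with $\omega$, $\nu^{(i)}$, $t=u/\lambda$ and $\zeta=\sigma_i/2$.
\EndFor
\State If the fraction of ones exceeds $17\sigma_i/\lambda$, return ``REJECT''.
\EndFor
\State Return ``PASS''.
\end{algorithmic}
\end{algorithm}

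\begin{lemma}\label{lem:screen}
If $\norm{f^{>k}}_2\le e^s\eps$, then Algorithm~\ref{alg:screen} passes with probability at least $1-\delta'$. If the frame is not $(\rho,s)$-tame, then it rejects with probability at least $1-\delta'$. It uses total evolution time $O(2^k\rho^{-k}\log(1/\delta')/\eps)$ and at most $e^{O(d)}\log(1/\delta')$ queries.
\end{lemma}

\begin{proof}
\textbf{Correctness analysis.} Let $q_{i,\lambda}$ be the probability of the output $1$ in one repetition. We have $t\zeta\le\sigma_i/\lambda\le1$, so Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:screen}
\Big|\sqrt{q_{i,\lambda}}-\sqrt{\E_z\kappa(g_i(z)/\lambda)}\Big|\le\sqrt{\sigma_i/\lambda}.
\end{equation}

Suppose that $\norm{f^{>k}}_2\le e^s\eps$. For $i\ge1$ we then have $\norm{g_i}_2\le2^{ik}e^s\le\sigma_i$. Lemma~\ref{lem:kappa}(i) gives $\E\kappa(g_i/\lambda)\le4\sigma_i/\lambda$. By \eqref{eq:screen}, $q_{i,\lambda}\le9\sigma_i/\lambda$ for all $i$ and $\lambda$.

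Suppose instead that the frame is not tame. By \eqref{eq:tame} and \eqref{eq:nu}, $\norm{g_0}_2>e^{368s}$. By \eqref{eq:parseval}, $\norm{g_m}_2\le2^{mk}e^d\le\exp(2\cdot4^ms)$. Lemma~\ref{lem:cascade} therefore provides an $i\in\{1,\dots,m\}$ with
\[
e^{19is}<\E\min\{|g_i|,R_i\}=\int_0^{R_i}\Pr[|g_i|>y]\,dy\le\sigma_i+\sum_{\lambda\in\Lambda_i}\lambda\Pr[|g_i|>\lambda].
\]
For all $i,s\ge1$ we have $e^{17is}-1\ge900\ell_i$. Hence some $\lambda\in\Lambda_i$ satisfies $\Pr[|g_i|>\lambda]\ge900\sigma_i/\lambda$. For this $\lambda$, Lemma~\ref{lem:kappa}(ii) gives $\E\kappa(g_i/\lambda)\ge36\sigma_i/\lambda$. By \eqref{eq:screen}, $q_{i,\lambda}\ge25\sigma_i/\lambda$.

By the multiplicative Chernoff bound, the test for the pair $(i,\lambda)$ separates $9\sigma_i/\lambda$ from $25\sigma_i/\lambda$ with error probability at most $\delta'/(2^i\ell_i)$. These probabilities sum to at most $\delta'$, which proves both claims.

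\textbf{Complexity analysis.} One repetition takes time at most $2^{k+2}/(\lambda\rho^k\eps)$. The total is thus at most a constant times
\[
\frac{2^k}{\rho^k\eps}\sum_{i\ge1}\frac{\ell_i\ln(2^i\ell_i/\delta')}{\sigma_i}.
\]
The series is $O(\log(1/\delta'))$ uniformly in $s$, because $\ell_i/\sigma_i\le1100\,(4/e^2)^i\,se^{-2(s-1)}$. The numbers $R_m$ and $2^k\CF/(\rho^k\eps)$ are both at most $e^{O(d)}$, which gives the query bound.
\end{proof}

We can now prove the main upper bound. The parameter $\eta$ is the size of the non-local error that must be tolerated in the close case.

\begin{theorem}\label{thm:main}
Let $\eps\le\eta\le2\CF$ and $s=k+\lceil\ln(\eta/\eps)\rceil$. For arbitrary $H$ and $H_0$, there is an algorithm without ancilla qubits that, with probability at least $1-\delta$,
\begin{itemize}
\item returns ``CLOSE'' if $\nF{\Delta_{\le k}}\le\eps$ and $\nF{\Delta_{>k}}\le\eta$;
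\item returns ``FAR'' if $\nF{\Delta_{\le k}}\ge(1+\gamma)\eps$.
\end{itemize}
It uses total evolution time at most $2^{O(k)}(sd/k^2)^{k/2}\log(1/\delta)/\eps$ and at most $e^{O(d)}\log(1/\delta)$ queries. In particular, taking $\eta=\eps$, it distinguishes $\nF{\Delta}\le\eps$ from $\nF{\Delta_{\le k}}\ge(1+\gamma)\eps$ in total evolution time at most
\[
2^{O(k)}\Big(1+\frac{\ln(2\CF/\eps)}k\Big)^{k/2}\frac{\log(1/\delta)}\eps .
\]
\end{theorem}

\begin{proof}
We have $k\le s\le d$, so we can choose $\rho$ as above. Run Algorithm~\ref{alg:cert} with parameters $\rho$ and $s$, with one change. In each round, also run Algorithm~\ref{alg:screen} on the frame of that round, with $\delta'=\gamma q_0/5$. If it rejects, record $1$ regardless of the output of Algorithm~\ref{alg:exp}.

\textbf{Correctness analysis.} In the close case, \eqref{eq:parseval} gives $\norm{f^{>k}}_2\le\eta\le e^s\eps$ for every frame. Hence every frame is tame. By Lemma~\ref{lem:screen}, screening changes the probability of recording $1$ by at most $\delta'$, so Lemma~\ref{lem:tame} applies.

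In the far case, let $\tilde q(\omega)=q(\omega)$ on tame frames and $\tilde q(\omega)=q_*(\omega)$ on all others. Then $\tilde q$ satisfies \eqref{eq:amplitude} for every frame. As in \eqref{eq:gap}, it follows that $\E\tilde q\ge(1+9\gamma/10)q_0$. On a tame frame we record $1$ with probability at least $\tilde q(\omega)$. On any other frame we do so with probability at least $1-\delta'\ge\tilde q(\omega)-\delta'$, by Lemma~\ref{lem:screen}. Each round therefore records $1$ with probability at least $(1+7\gamma/10)q_0$. The Chernoff bound used in Lemma~\ref{lem:tame} completes the argument.

\textbf{Complexity analysis.} Since $\log(1/\delta')=O(k)$, the $N$ screenings take time at most $2^{O(k)}\rho^{-k}\log(1/\delta)/\eps$. By Lemma~\ref{lem:tame}, the other experiments take time at most $2^{O(k)}(s/(k\rho))^k\log(1/\delta)/\eps$. Inserting \eqref{eq:rho} gives the stated time. The filter $\mu$ has weight at most $2^{O(k)}(d/k)^k\le e^{O(d)}$. Together with Lemma~\ref{lem:screen}, this gives the query bound.
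\end{proof}

\section{Lower bounds}

The bounds in this section allow ancilla qubits, arbitrary gates and measurements, and adaptively chosen query durations. We take $H_0=0$.

\begin{lemma}\label{lem:spike}
Let $1\le m\le n$ and $\lambda>0$. For $a\in\{0,1\}^m$, let $\Pi_a$ project the first $m$ qubits onto $\ket a$, and let $H_{a,\xi}=\xi(\Pi_a-2^{-m}I)$. Suppose that an algorithm accepts $H=0$ and rejects every $H_{a,\xi}$ with $\xi\in[\lambda,2\lambda]$, each with probability at least $2/3$. If it uses at most $N$ queries and total evolution time at most $t_{\mathrm{tot}}$, then
\[
\min\{N,\lambda t_{\mathrm{tot}}\}\ge\frac{2^m}{(90\pi)^2}.
\]
\end{lemma}

\begin{proof}
The Hamiltonians $H_{a,\xi}$ and $\xi\Pi_a$ generate the same channels, so we work with the latter. Keep all random choices and measurement outcomes coherently in a record register. The final state is then
\[
\ket{\psi_{a,\xi}}=V_Ne^{-i\xi\Theta_N\otimes\Pi_a}V_{N-1}\cdots V_1e^{-i\xi\Theta_1\otimes\Pi_a}V_0\ket0 .
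\]
The unitaries $V_j$ do not depend on $a$ or $\xi$. The operator $\Theta_j\succeq0$ is diagonal in the record and gives the duration of the $j$-th query, which is zero on branches that have halted. For $\xi=0$, write $\ket{\psi_0}$ for the final state and $\ket{\varphi_j}$ for the state just before query $j$. Neither depends on $a$, and $\sum_j\bra{\varphi_j}\Theta_j\ket{\varphi_j}\le t_{\mathrm{tot}}$.

The vector $\ket{\psi_{a,\xi}}$ is an entire function of $\xi$. Its norm is at most $1$ when $\operatorname{Im}\xi\le0$, because every $\Theta_j\otimes\Pi_a$ is positive. This is where we use that the evolution is forward. Thus
\[
h_a(\xi)=1-\operatorname{Re}\langle\psi_0|\psi_{a,\xi}\rangle
\]
is harmonic and takes values in $[0,2]$ on the closed lower half-plane. For $\xi\in[\lambda,2\lambda]$, the success probability forces $|\langle\psi_0|\psi_{a,\xi}\rangle|^2\le8/9$, so $h_a(\xi)\ge1/18$. The Poisson formula gives
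\begin{equation}\label{eq:poisson}
\norm{\ket{\psi_{a,-i\lambda}}-\ket{\psi_0}}\ge h_a(-i\lambda)=\frac1\pi\int_{\mathbb R}\frac{\lambda\,h_a(\xi)}{\xi^2+\lambda^2}\,d\xi\ge\frac1{90\pi}.
\end{equation}

We next bound the same distance from above. Let $\ket{e_j}$ be the state for $\xi=-i\lambda$ minus the state for $\xi=0$, just before query $j$. That query replaces $\ket{e_j}$ by
\[
A_j\ket{e_j}-(I-A_j)\ket{\varphi_j},\qquad\text{where }A_j=e^{-\lambda\Theta_j\otimes\Pi_a}.
\]
For $x\in[0,1]$ and vectors $e,\varphi$, convexity gives $\norm{xe-(1-x)\varphi}^2\le\norm e^2+(1-x)\norm\varphi^2$. Apply this in the spectral decomposition of $A_j$. Since $I-A_j=(I-e^{-\lambda\Theta_j})\otimes\Pi_a$ and the $V_j$ preserve norms,
\[
\norm{\ket{\psi_{a,-i\lambda}}-\ket{\psi_0}}^2\le\sum_{j=1}^N\bra{\varphi_j}(I-e^{-\lambda\Theta_j})\otimes\Pi_a\ket{\varphi_j}.
\]
We have $\sum_a\Pi_a=I$ and $1-e^{-\lambda t}\le\min\{1,\lambda t\}$. The average of the right-hand side over $a$ is therefore at most $2^{-m}\min\{N,\lambda t_{\mathrm{tot}}\}$. Comparing with \eqref{eq:poisson} proves the lemma.
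\end{proof}

\begin{theorem}\label{thm:lower}
Let $8\eps\le\CF\le\Cop$. Consider an algorithm that distinguishes $H=0$ from $\nF{H_{\le k}}\ge2\eps$ with probability at least $2/3$, for all traceless $n$-qubit Hamiltonians with $\nF{H}\le\CF$ and $\nop{H}\le\Cop$.
\begin{enumerate}
\item Let $m=\lfloor\log_2(\CF/(4\eps))\rfloor$. If $k\le m\le n$, the total evolution time is $\Omega((m/k)^{k/2}/\eps)$.
\item Let $m=\lfloor\log_2\min\{\Cop/(4\eps),(\CF/(4\eps))^2\}\rfloor$. If $m\le n$, the number of queries is $\Omega(\min\{\Cop/\eps,(\CF/\eps)^2\})$.
\end{enumerate}
The implied constants are universal.
\end{theorem}

\begin{proof}
Put $B=\sum_{j=1}^k\binom mj\ge1$ and $\lambda=2^{m+1}\eps/\sqrt B$. In $\Pi_a$, every string of $I$'s and $Z$'s on the first $m$ qubits has coefficient $\pm2^{-m}$, and all other coefficients vanish. For $\xi\in[\lambda,2\lambda]$, it follows that
\[
\nF{(H_{a,\xi})_{\le k}}=\xi2^{-m}\sqrt B\ge2\eps,\qquad\nop{H_{a,\xi}}\le4\eps2^m,\qquad\nF{H_{a,\xi}}\le4\eps2^{m/2}.
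\]
With either choice of $m$, these Hamiltonians satisfy both norm bounds, so the algorithm must reject them. Lemma~\ref{lem:spike} gives $t_{\mathrm{tot}}=\Omega(\sqrt B/\eps)$ and $N=\Omega(2^m)$. Finally, $B\ge\binom mk\ge(m/k)^k$ when $k\le m$.
\end{proof}

For constant $k$, the first part matches Theorem~\ref{thm:main} with $\eta=\eps$ up to a constant factor, which proves Result~\ref{res:main}. For every $k\le\log_2(\CF/(4\eps))$, the two bounds agree up to a factor $2^{O(k)}$. Rescaling $\eps$ gives the lower bound for any other constant ratio. The second part, together with Theorem~\ref{thm:twosided} and Corollary~\ref{cor:steps}, proves Result~\ref{res:queries}.

\end{document}
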